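# A Sharp Riccati Bound for Identifying Linear Gaussian Systems from Quantized Observations with Designable Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a constant or time-varying parameter can be identified when each output is only compared with $m$ thresholds, which the estimator chooses causally and possibly at random. The prior and the noises are Gaussian. The regressors and system matrices are known and deterministic, but no boundedness, excitation or stability is assumed. Let $P_k(\gamma)$ solve the Kalman Riccati recursion with its correction term multiplied by $\gamma$. The critical coefficient is proved to be $\gamma^*=1-(m+1)^{-2}$. For each $\gamma<\gamma^*$, a threshold rule is constructed whose error covariance is at most $KP_k(\gamma)$ at all times, where $K$ depends only on the dimension, $m$ and $\gamma$. For each $\gamma>\gamma^*$ and every such system, no rule improves on $P_k(\gamma)$ by more than a polynomial factor in $k$, and an example shows that such a factor can occur. For a binary sensor $\gamma^*=3/4$, whereas the usual Gaussian approximation gives $2/\pi$. Consequently, quantization costs only a constant factor relative to accurate measurements whenever the supremum of the per-sample signal-to-noise ratios is below $m(m+2)$, and this number cannot be increased. The rules use exact posterior moments.

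## 1 Introduction

### 1.1 Background and motivations

A quantized sensor reports which of several intervals contains the current output. It has no memory and performs no computation. Two questions are basic for such a sensor: where should its thresholds be placed, and how much accuracy is lost compared with accurate measurements?

Wang, Zhao and Zhang (2023) constructed a recursive algorithm that attains the Cramér–Rao (CR) lower bound for fixed thresholds, under bounded persistent excitations and a condition on the noise density. They observed that the error then has the same order as with accurate measurements, and they proposed threshold selection as the next problem.

In their setting, the uncertainty about each new output is eventually dominated by the noise, so Fisher information measures the value of a threshold. This need not hold if the noise is small, the regressors grow, or the parameter moves. The number of intervals then becomes the constraint. Moreover, some parameter directions may be limited by noise while others are limited by the sensor, and these directions may change over time. This paper seeks one matrix bound that covers all these cases.

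### 1.2 Related literature

Efficient identification with quantized observations was established by Wang and Yin (2007) for periodic inputs, and by You (2015) for adaptive thresholds and independent inputs. Zhang and Guo (2023) treated bounded regressors under weaker excitation. Liu et al. (2026) attained the CR bound of accurate measurements over a one-bit link by designing the quantizer together with the estimator. Shi et al. (2026) selected fixed thresholds for systems with memory by simulating the Fisher information rate.

For state estimation, Ribeiro et al. (2006) derived the sign-of-innovations filter by treating the predictive law as Gaussian. Their covariance recursion is the Riccati recursion with its correction multiplied by $2/\pi$. Multi-level versions were given by Msechu et al. (2008) and You et al. (2011), and a high-rate analysis by Leong et al. (2013). The same recursion arises with packet losses (Sinopoli et al., 2004). However, the predictive law is not Gaussian, and Sukhavasi and Hassibi (2013) gave numerical evidence that the actual error need not follow the recursion.

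Data-rate theorems give exact stability conditions for time-invariant systems (Nair and Evans, 2004; Kostina et al., 2022). They allow encoders more general than threshold comparisons. Okano and Ishii (2014) studied uncertain time-invariant plants whose current output is quantized directly. Noise-free search with threshold queries in prescribed directions has been studied with cumulative loss as the criterion (Paes Leme and Schneider, 2018; Liu et al., 2021).

These works do not determine for which coefficients the modified Riccati recursion bounds the actual error of a threshold sensor.

### 1.3 Main contributions

For linear Gaussian systems with known deterministic coefficients and designable thresholds, the contributions are as follows.

- A dithered threshold (DT) algorithm is given whose error covariance is at most $P_k(\gamma_m)$, where $1-\gamma_m=O(m^{-2})$. This bound has no multiplicative constant and holds in every dimension.
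- A multi-scale cutting (MSC) algorithm is constructed that attains $P_k(\gamma)$ up to a constant for each $\gamma<1-(m+1)^{-2}$. The constant does not depend on time, the regressors, the dynamics or the noise levels. The statement is false for every $\gamma>1-(m+1)^{-2}$.
- A lower bound with the same critical coefficient is proved for each system and each parameter direction. The two bounds determine the optimal error up to a subexponential factor in general. They determine it up to a constant under a process noise condition. Below a sharp signal-to-noise level, the optimal error has the order of the accurate-measurement bound.

Section 2 formulates the problem. Section 3 presents the DT algorithm. Section 4 gives the lower bound and the MSC algorithm. Section 5 contains the proofs, Section 6 gives two examples on sharpness, and Section 7 concludes.

*Notation.* Symmetric matrices are ordered by positive semidefiniteness. For $\Pi>0$, let $|x|_\Pi=(x^T\Pi^{-1}x)^{1/2}$, and let $f_\Pi$ be the density of $N(0,\Pi)$. The indicator function is $I_{\{\cdot\}}$, and $\log^+u=\log\max(u,1)$. Entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $\mathsf I$. Throughout, $M=m+1$ and $\nu=n+1$.

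## 2 Problem formulation

### 2.1 Observation model

Consider the system

$$y_k=\phi_k^T\theta_k+d_k,\qquad \theta_{k+1}=A_k\theta_k+w_k,\qquad k\ge1,\tag{1}$$

where $\theta_k,\phi_k\in\mathbb R^n$. A constant parameter corresponds to $A_k=I$ and $w_k=0$. The sensor has $m\ge1$ thresholds $C_{1,k}\le\dots\le C_{m,k}$ and reports

$$q_k=\sum_{i=1}^m I_{\{y_k>C_{i,k}\}}.$$

At each time the estimator may draw an independent random seed. Let $\mathcal F_k$ be generated by the observations and seeds up to time $k$. A *threshold rule* chooses the $C_{i,k}$ from $\mathcal F_{k-1}$ and the current seed. The estimate and its error covariance are

$$\hat\theta_k=\mathbb E[\theta_k|\mathcal F_k],\qquad \Sigma_k=\mathbb E(\hat\theta_k-\theta_k)(\hat\theta_k-\theta_k)^T.$$

Every other estimate based on $\mathcal F_k$ has mean square error matrix at least $\Sigma_k$.

### 2.2 Assumptions

**Assumption 2.1.** The variables $\theta_1\sim N(\bar\theta,\bar P_1)$, $w_k\sim N(0,Q_k)$ and $d_k\sim N(0,\sigma_k^2)$ are independent, with $\bar P_1>0$, $Q_k\ge0$ and $\sigma_k>0$.

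**Assumption 2.2.** The prior and the sequences $\phi_k,A_k,Q_k,\sigma_k$ are deterministic and known, and $A_kA_k^T+Q_k>0$.

**Remark 2.1.** The last condition only ensures that $\theta_k$ has a density. No uniform upper or lower bound is imposed on any of the sequences. Expectations include the average over the prior.

For $\gamma\in(0,1]$, define $P_k=P_k(\gamma)$ and $\bar P_k=\bar P_k(\gamma)$ by

$$P_k=\bar P_k-\gamma\,\frac{\bar P_k\phi_k\phi_k^T\bar P_k}{\sigma_k^2+\phi_k^T\bar P_k\phi_k},\qquad \bar P_{k+1}=A_kP_kA_k^T+Q_k.\tag{2}$$

Put $\Delta_k=P_k(1)$ and $\bar\Delta_k=\bar P_k(1)$. These are the Kalman covariances under accurate measurements, so every rule has $\Sigma_k\ge\Delta_k$. For a constant parameter,

$$\Delta_k=\Big(\bar P_1^{-1}+\sum_{l=1}^k\sigma_l^{-2}\phi_l\phi_l^T\Big)^{-1}$$

is the Bayesian CR lower bound.

The goal is to find the values of $\gamma$ for which a threshold rule can attain $P_k(\gamma)$.

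## 3 The DT algorithm

### 3.1 Algorithm design

It is convenient to include the measurement noise in the state. Let

$$x_k=(\theta_k^T,d_k)^T,\quad \psi_k=(\phi_k^T,1)^T,\quad \mathbf A_k=\operatorname{diag}(A_k,0),\quad \mathbf Q_k=\operatorname{diag}(Q_k,\sigma_{k+1}^2).$$

Then $y_k=\psi_k^Tx_k$ and $x_{k+1}=\mathbf A_kx_k+\mathbf w_k$, where $\mathbf w_k\sim N(0,\mathbf Q_k)$. Write $\hat x_k=\mathbb E[x_k|\mathcal F_{k-1}]$ and $\hat y_k=\psi_k^T\hat x_k$.

For $\Pi>0$ and $r>0$, let $g=\Pi\psi_k/(r+\psi_k^T\Pi\psi_k)$ and

$$\mathcal U_k(\Pi,r)=(\Pi^{-1}+r^{-1}\psi_k\psi_k^T)^{-1}=(I-g\psi_k^T)\Pi(I-g\psi_k^T)^T+rgg^T.\tag{3}$$

For $\rho>1$, define

$$\mathcal S_k^\rho(\Pi)=\mathcal U_k\Big(\Pi,\frac{\psi_k^T\Pi\psi_k}{\rho^2-1}\Big),\qquad \mathcal T_k(\Pi)=\mathbf A_k\Pi\mathbf A_k^T+\mathbf Q_k.$$

The map $\mathcal S_k^\rho$ is monotone and homogeneous of degree one. The eigenvalues of $\Pi^{-1}\mathcal S_k^\rho(\Pi)$ are $\rho^{-2},1,\dots,1$.

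With $\rho=(1-\gamma)^{-1/2}$ and $R_k=R_k(\gamma)=\operatorname{diag}(\bar P_k(\gamma),\sigma_k^2)$, recursion (2) becomes

$$R_{k+1}=\mathcal T_k(\mathcal S_k^\rho(R_k)),\tag{4}$$

and $P_k(\gamma)$ is the leading $n\times n$ block of $\mathcal S_k^\rho(R_k)$.

The first algorithm uses dithering (see Gray and Stockham, 1993) to turn $q_k$ into an unbiased measurement of $y_k$.

**Algorithm 1 (DT).** At time $k$:

1. Compute $\hat y_k$ and $\varsigma_k^2=\operatorname{Var}(y_k|\mathcal F_{k-1})$, and draw $U_k$ uniformly from $(0,1)$.
2. For $i=1,\dots,m$, set
$$t_{i,k}=\tan\Big(\pi\frac{i-1+U_k}{m}-\frac\pi2\Big),\qquad C_{i,k}=\hat y_k+\varsigma_kt_{i,k}.$$
3. Observe $q_k$ and compute $\hat\theta_k$.

The associated measurement, which can be computed from $q_k$, is

$$\tilde y_k=\hat y_k+\frac{\pi\varsigma_k}{m}\sum_{i=1}^m(1+t_{i,k}^2)\big(I_{\{y_k>\hat y_k+\varsigma_kt_{i,k}\}}-I_{\{0>t_{i,k}\}}\big).\tag{5}$$

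### 3.2 Convergence properties

**Theorem 3.1.** There is an absolute constant $K_1$ such that, under Assumptions 2.1–2.2, the DT algorithm satisfies

$$\Sigma_k\le P_k(\gamma_m)\quad\text{for all }k\ge1,\qquad \gamma_m=\frac{m^2}{m^2+K_1}.$$

The proof is in Section 5.1.

## 4 An algorithm with the sharp coefficient

Put $\gamma^*=1-(m+1)^{-2}$.

### 4.1 Lower bound

**Theorem 4.1.** Let $\gamma\in(\gamma^*,1)$. There are $c,b>0$, depending only on $n,m,\gamma$, such that under Assumptions 2.1–2.2 every threshold rule satisfies

$$\Sigma_k\ge ck^{-b}P_k(\gamma)\quad\text{for all }k\ge1.$$

If also $Q_k\ge\delta A_kP_k(\gamma)A_k^T$ for all $k$ and some $\delta\in(0,1)$, then $\Sigma_k\ge c'P_k(\gamma)$, where $c'>0$ depends only on $n,m,\gamma,\delta$.

The proof is in Section 5.2.

**Remark 4.1.** Counting observation sequences bounds only the volume of the uncertainty. Theorem 4.1 bounds the error in each direction, even for a rule that is designed for that direction alone.

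### 4.2 The MSC algorithm

Fix $\gamma\in(0,\gamma^*)$, and set

$$\rho=(1-\gamma)^{-1/2}<M,\qquad \rho_1=(\rho+M)/2,\qquad \lambda=(\rho_1/\rho)^{1/\nu}.$$

The algorithm has constants $\eta\in(0,1)$, $N\in\mathbb N$, $\beta\in(0,1)$ and $G>1$. They are chosen in this order in Section 5.3 and depend only on $n,m,\gamma$. Put $L=N^2$ and $p=e^{-N^2}$.

The algorithm combines two operations. Cutting a convex uncertainty set uses nearly all of the sensor's capacity. Occasional dithering averages out the noise. Since different directions can evolve on unrelated time scales, $\nu$ sets are maintained, each on its own schedule.

**Balanced thresholds.** For a bounded set $\Omega$ and $\Pi>0$, define

$$\mathcal W(\Omega,\Pi)=\int\sup_{x\in\Omega}f_\Pi(z-x)\,dz,\qquad \Phi(\Omega,\Pi)=\int_0^\infty\log^+\mathcal W(\Omega,t^2\Pi)\,t^{\eta-1}dt.$$

Both are zero for the empty set. Given finitely many pairs $(\Omega^j,\Pi^j)$ with $\Omega^j$ compact and convex, and an interval $J$, put

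$$\Gamma_0=\sum_j\Phi(\Omega^j,\Pi^j),\qquad \Gamma(J)=\sum_j\Phi\big(\Omega^j\cap\{\psi_k^Tx\in J\},\mathcal S_k^{\rho_1}(\Pi^j)\big).$$

Take $\tau_0<\tau_M$ with every $\psi_k^T\Omega^j$ inside $(\tau_0,\tau_M)$. The *balanced thresholds* of these pairs are

$$\tau_i=\sup\{\tau\in[\tau_{i-1},\tau_M]:\Gamma((\tau_{i-1},\tau))\le\Gamma_0\},\qquad i=1,\dots,m.\tag{6}$$

**The schedule.** Let $v_1\ge\dots\ge v_\nu$ be the eigenvalues of $R^{-1}\Pi$. For $0\le j\le\nu$, define

$$V_j(\Pi,R)=\prod_{i\le j}\max(v_i,1),\qquad b_j=\prod_{i\le j}G^{\nu+1-i}.$$

Start from $\Pi_1^0=\dots=\Pi_1^\nu=R_1$, and let $a_k=\min_{1\le j\le\nu}\psi_k^T\Pi_k^j\psi_k$. An index $j\ge1$ is *active* at time $k$ if

$$V_j\big(\mathcal U_k(\Pi_k^j,a_k/\beta),\,\mathcal S_k^\rho(R_k)\big)>b_j.\tag{7}$$

Index $0$ is never active. The active times of each index are grouped into consecutive *blocks* of $N$ times. Set

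$$\Pi_k^{j,+}=\begin{cases}\mathcal U_k(\Pi_k^j,a_k/\beta),&j\text{ inactive},\\ \lambda\mathcal S_k^{\rho_1}(\Pi_k^j),&j\text{ active and }k\text{ not last in its block},\\ \big[(\lambda\mathcal S_k^{\rho_1}(\Pi_k^j))^{-1}+(\Pi_k^{0,+})^{-1}\big]^{-1},&j\text{ active and }k\text{ last in its block},\end{cases}\tag{8}$$

and $\Pi_{k+1}^j=\mathcal T_k(\Pi_k^{j,+})$. The schedule is deterministic and uses no future coefficients.

**Transport between active times.** Let $B_k$ be independent Bernoulli$(p)$ variables, independent of everything else. With $\tilde y_k$ defined by (5), put

$$z_k=\hat y_k+\frac{B_k}{p}(\tilde y_k-\hat y_k),\qquad \zeta_k=z_k-y_k.$$

The DT thresholds will be used when $B_k=1$, so $z_k$ is always $\mathcal F_k$-measurable.

If $j$ is inactive at time $l$, let $g_l$ be the gain in (3) for $(\Pi_l^j,a_l/\beta)$. Then, identically,

$$x_{l+1}=\mathbf A_l(I-g_l\psi_l^T)x_l+\mathbf A_lg_lz_l+(\mathbf w_l-\mathbf A_lg_l\zeta_l).\tag{9}$$

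Suppose that $j$ has no active time strictly between $k'$ and $k>k'$. Starting from the state equation at time $k'$ and iterating (9) gives

$$x_k=Fx_{k'}+o+\xi,\qquad F\Pi_{k'}^{j,+}F^T\le\Pi_k^j.\tag{10}$$

Here $F$ is deterministic, $o$ collects the terms in $z_l$, and $\xi$ collects the terms in $\mathbf w_l$ and $\zeta_l$. The inequality follows from (3).

**The sets.** Consider a block $k_1<\dots<k_N$ of index $j$. Let $\xi_1=x_{k_1}-\hat x_{k_1}$. For $i\ge2$, let $(F_i,o_i,\xi_i)$ be given by (10) from $k_{i-1}$ to $k_i$. Write $|\xi_i|$ for $|\xi_i|_{\Pi_{k_i}^j}$, and define

$$s_i^2=\mathbb E\big[|\xi_i|^2\,\big|\,\mathcal F_{k_i-1}\big],\qquad \mathcal B_i=\{x:|x|_{\Pi_{k_i}^j}\le Ls_i\}.$$

With $h_0=0$, put

$$\Omega_1=\hat x_{k_1}+\mathcal B_1,\qquad \Omega_i=F_i\Omega_{i-1}^++o_i+\mathcal B_i\ \ (i\ge2),\qquad h_i^2=\lambda^{-1/2}h_{i-1}^2+L^2s_i^2.\tag{11}$$

The sets $\Omega_i^+$ are produced by the algorithm.

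**Algorithm 2 (MSC).** At time $k$:

1. Determine the active indices by (7). For each of them, form the current pair $(\Omega_i,h_i^2\Pi_k^j)$ by (11). Draw the seed $(B_k,U_k)$.
2. If $B_k=1$, use the DT thresholds and set $\Omega_i^+=\emptyset$ for each active index.
3. If $B_k=0$, use the balanced thresholds of the active pairs. For each active index, let $\Omega_i^+$ be the closure of $\Omega_i\cap\{\tau_{q_k}<\psi_k^Tx<\tau_{q_k+1}\}$.
4. Compute $z_k$ and $\hat\theta_k$, and update the schedule by (8).

**Remark 4.2.** The quantity $\mathcal W$ is the Wills functional (Hadwiger, 1975). Its interpretation through Gaussian coding is due to Mourtada (2023). Intrinsic volumes and thickened volumes were used as search potentials by Paes Leme and Schneider (2018) and Liu et al. (2021), who choose one index or scale for each cut. Here one cut balances an integral of logarithms over all scales. The coupled bounds $V_j\le b_j$ are in the spirit of the inequalities of Eskin et al. (1998).

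### 4.3 Convergence properties

**Theorem 4.2.** Let $\gamma\in(0,\gamma^*)$. There is a constant $K$, depending only on $n,m,\gamma$, such that under Assumptions 2.1–2.2 the MSC algorithm satisfies

$$\Sigma_k\le KP_k(\gamma)\quad\text{for all }k\ge1.$$

The proof is in Section 5.3. Example 1 shows that no rule has this property for all systems when $\gamma>\gamma^*$.

### 4.4 Efficiency

The following corollaries hold under Assumptions 2.1–2.2 and are proved in Section 5.4. The first compares quantized observations with accurate ones.

**Corollary 4.1.** Suppose that

$$\sup_k\frac{\phi_k^T\bar\Delta_k\phi_k}{\sigma_k^2}\le\ell<m(m+2).$$

Then the MSC algorithm with a suitable $\gamma$ satisfies $\Delta_k\le\Sigma_k\le K\Delta_k$ for all $k$, where $K$ depends only on $n,m,\ell$.

The other two concern the critical recursion itself.

**Corollary 4.2.** For $v\ne0$, let $\mathcal E_k(v)$ be the infimum of $v^T\Sigma_kv$ over all threshold rules. For fixed $n$ and $m$,

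$$\frac1k\log\frac{\mathcal E_k(v)}{v^TP_k(\gamma^*)v}\longrightarrow0,$$

uniformly in $v$ and in the system.

**Corollary 4.3.** Suppose that $Q_k\ge\delta A_kP_k(\gamma^*)A_k^T$ for all $k$ and some $\delta\in(0,1)$. Then every rule satisfies $\Sigma_k\ge cP_k(\gamma^*)$, and the MSC algorithm with a suitable $\gamma$ satisfies $\Sigma_k\le KP_k(\gamma^*)$. The constants $c,K>0$ depend only on $n,m,\delta$.

The hypothesis of Corollary 4.3 holds, for instance, if $A_k$ and $P_k(\gamma^*)$ are bounded and $Q_k$ is uniformly positive definite.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.1

The following known facts are used throughout.

**Lemma 5.1** (Prékopa, 1973; Borell, 1974; Lovász and Vempala, 2007).

(i) A Gaussian law conditioned on a convex set of positive probability is log-concave, and so are its affine images.

(ii) There is an absolute constant $K_0$ with the following property. If $\xi$ is log-concave, $|\cdot|$ is a norm and $s^2=\mathbb E|\xi|^2$, then $\mathbb E|\xi|^4\le K_0s^4$ and $\mathbb P(|\xi|>us)\le K_0e^{-u/K_0}$ for $u>0$.

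(iii) A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$.

Once the seeds and observations are given, the thresholds are fixed numbers. The observations then confine the Gaussian trajectory to an intersection of slabs. Hence, under any rule, every finite part of the trajectory is log-concave conditionally on $\mathcal F_k$.

Let $\mathcal G_k$ be generated by $\theta_1$, all the noises, and the seeds up to time $k$. Then $\mathcal F_k\subset\mathcal G_k$.

**Lemma 5.2.** With $K_1=\pi^2(3+K_0)$,

$$\mathbb E[\tilde y_k|\mathcal G_{k-1}]=y_k,\qquad \mathbb E(\tilde y_k-y_k)^2\le K_1m^{-2}\,\mathbb E(y_k-\hat y_k)^2.$$

**Proof.** Put $Y=(y_k-\hat y_k)/\varsigma_k$, $t(u)=\tan(\pi u-\pi/2)$ and

$$\chi(u)=t'(u)\big(I_{\{Y>t(u)\}}-I_{\{0>t(u)\}}\big).$$

Then $\int_0^1\chi=Y$. Also, $(\tilde y_k-\hat y_k)/\varsigma_k$ is the average of $\chi$ over the points $(i-1+U_k)/m$. This proves the first claim.

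The function $\chi$ has constant sign, the superlevel sets of $|\chi|$ are intervals, and $|\chi|\le\pi(1+Y^2)$. The fraction of the points lying in a subinterval of $(0,1)$ differs from its length by at most $1/m$. Integrating over the levels gives

$$|\tilde y_k-y_k|\le\varsigma_k\pi(1+Y^2)/m.$$

Square this, condition on $\mathcal F_{k-1}$, and use Lemma 5.1(ii). $\square$

**Proof of Theorem 3.1.** Let $R_k=R_k(\gamma_m)$. Suppose that $x_k-\hat x_k$ has covariance at most $R_k$, which is true for $k=1$. Put $r=K_1m^{-2}\psi_k^TR_k\psi_k$, and let $g$ be the gain in (3) for $(R_k,r)$.

By Lemma 5.2 and (3), the estimate $\hat x_k+g(\tilde y_k-\hat y_k)$ has error covariance at most $\mathcal U_k(R_k,r)$. This matrix is $\mathcal S_k^\rho(R_k)$ with $\rho^2=1+m^2/K_1=(1-\gamma_m)^{-1}$. The conditional mean is at least as accurate, so $\Sigma_k\le P_k(\gamma_m)$. Applying $\mathcal T_k$ completes the induction. $\square$

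### 5.2 Proof of Theorem 4.1

Here $\rho=(1-\gamma)^{-1/2}>M$. The information inequalities used below can be found in Cover and Thomas (2006).

Let $X$ have a log-concave density, and let $Z\sim N(0,R)$ be independent of $X$. Define

$$D(X,R)=\mathsf h(X+Z)-\mathsf h(X)=\mathsf I(Z;X+Z),\qquad \Psi(X,R)=\int_0^\infty D(X,t^2R)\,t^{-1-\eta}dt.$$

The exponent $\eta\in(0,1/2)$ is chosen below and is used only in this subsection. The function $D$ increases with $R$, and $\Psi(X,a^2R)=a^\eta\Psi(X,R)$. Put $c_\eta=\frac12\int_0^\infty\log(1+t^2)t^{-1-\eta}dt$.

**Part I: An observation does not increase $\Psi$ on average.**

Condition on $\mathcal F_{k-1}$ and the current seed. Write $X=x_k$, $R=R_k$, $R^+=\mathcal S_k^\rho(R)$, and

$$u=t\big(\psi_k^TR\psi_k/\operatorname{Var}y_k\big)^{1/2}.$$

Let $Z^+\sim N(0,R^+)$ be independent of $X$. Since $q_k$ is a function of $X$, averaging over its values gives

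$$\mathbb E\,D(X|q_k,\,t^2R^+)=D(X,t^2R^+)+\mathsf H(q_k|X+tZ^+).\tag{12}$$

The last term is at most $\log M$. For a second bound, guess $q_k$ by quantizing $y_k+t\psi_k^TZ^+$. An error requires a threshold between this value and $y_k$. By Lemma 5.1(iii), this has probability at most $mu$. Fano's inequality therefore gives

$$\mathsf H(q_k|X+tZ^+)\le\min\{\log M,\;K_2\sqrt u\},\qquad K_2=(2+\log m)\sqrt m.\tag{13}$$

By (3), the observation $X+tZ^+$ can be generated linearly from $X+tZ$ and $y_k+tZ'$, where $Z'$ is independent Gaussian noise with variance $\psi_k^TR\psi_k/(\rho^2-1)$. Hence

$$\mathsf I(X;X+tZ^+)\le\mathsf I(X;X+tZ)+\tfrac12\log\big(1+(\rho^2-1)/u^2\big).$$

Since $\mathsf h(Z)-\mathsf h(Z^+)=\log\rho$ and $R^+\le R$, it follows that

$$D(X,t^2R^+)-D(X,t^2R)\le\min\Big\{0,\;-\log\rho+\frac{\rho^2}{2u^2}\Big\}.\tag{14}$$

Put $\alpha=\frac12\log(\rho/M)$ and $u_0=\rho/\sqrt{2\alpha}$. By (12)–(14), the mean change of $D$ is at most $K_2\sqrt u$ for $u<u_0$, and at most $-\alpha$ for $u\ge u_0$. The mean change of $\Psi$ is thus at most a positive multiple of

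$$\frac{K_2u_0^{1/2-\eta}}{1/2-\eta}-\frac{\alpha u_0^{-\eta}}{\eta}.$$

Fix $\eta$ so small that this is negative.

**Part II: The time update.**

Take $\delta=0$ for the first assertion of the theorem. In both cases,

$$R_{k+1}\le(1-\delta)\mathbf A_kR^+\mathbf A_k^T+2\mathbf Q_k.$$

Let $X$ now have the law of $x_k$ given $\mathcal F_k$. Take independent $Z_1\sim N(0,(1-\delta)t^2R^+)$ and $Z_2\sim N(0,2t^2\mathbf Q_k)$. Monotonicity and data processing give

$$\begin{aligned}D(\mathbf A_kX+\mathbf w_k,t^2R_{k+1})&\le\mathsf I(Z_1,Z_2;X+Z_1,\mathbf w_k+Z_2)\\&\le D(X,(1-\delta)t^2R^+)+\tfrac\nu2\log(1+2t^2).\end{aligned}$$

Let $\Psi_k=\mathbb E\,\Psi(x_k|\mathcal F_k,\,\mathcal S_k^\rho(R_k))$. Together with Part I, this yields

$$\Psi_1\le\nu c_\eta,\qquad \Psi_{k+1}\le(1-\delta)^{\eta/2}\Psi_k+2\nu c_\eta.$$

So $\Psi_k\le2\nu c_\eta k$. If $\delta>0$, then $\Psi_k\le2\nu c_\eta/(1-(1-\delta)^{\eta/2})$.

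**Part III: The error covariance.**

For $v\ne0$, data processing and the scalar entropy power inequality give

$$D(X,t^2R)\ge\tfrac12\log\big(1+t^2v^TRv/\operatorname{Var}(v^TX)\big).$$

Hence $\Psi(X,R)\ge c_\eta(v^TRv/\operatorname{Var}(v^TX))^{\eta/2}$. By Jensen's inequality,

$$\mathbb E\operatorname{Var}(v^Tx_k|\mathcal F_k)\ge(c_\eta/\Psi_k)^{2/\eta}\,v^T\mathcal S_k^\rho(R_k)v.$$

Taking $v$ with last coordinate zero proves both assertions, with $b=2/\eta$. $\square$

### 5.3 Proof of Theorem 4.2

Three deterministic lemmas are established first.

**Lemma 5.3.** The functionals $\mathcal W$ and $\Phi$ increase with the set and are unchanged by translation or closure. For nonempty bounded sets, $\mathcal W\ge1$ and the following hold.

(i) If $F_1\Pi_1F_1^T+F_2\Pi_2F_2^T\le\Pi$, then

$$\mathcal W(F_1\Omega_1+F_2\Omega_2,\Pi)\le\mathcal W(\Omega_1,\Pi_1)\,\mathcal W(\Omega_2,\Pi_2).$$

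Consequently, $\Phi(F_1\Omega_1+F_2\Omega_2,\Pi)\le\Phi(\Omega_1,\Pi_1)+\Phi(\Omega_2,\Pi_2)$.

(ii) For $a>0$, $\Phi(\Omega,a^2\Pi)=a^{-\eta}\Phi(\Omega,\Pi)$.

(iii) If $\Omega\subset\mathbb R^\nu$ is convex and has diameter $d$ in $|\cdot|_\Pi$, then $c'_\eta d^\eta\le\Phi(\Omega,\Pi)\le\nu c'_\eta d^\eta$, where $0<c'_\eta<\infty$ depends only on $\eta$.

**Proof.** The opening statements follow from the definitions.

For (i), the measure $\mu_i$ with density $\sup_{x\in\Omega_i}f_{\Pi_i}(\cdot-x)$ dominates $N(x,\Pi_i)$ for each $x\in\Omega_i$. Push

$$\mu_1\otimes\mu_2\otimes N(0,\Pi-F_1\Pi_1F_1^T-F_2\Pi_2F_2^T)$$

forward by $(z_1,z_2,z_3)\mapsto F_1z_1+F_2z_2+z_3$. The image dominates $N(x,\Pi)$ for each $x\in F_1\Omega_1+F_2\Omega_2$, and its mass is the stated product. Taking the supremum of the Gaussian densities over a countable dense set of centres proves (i).

Part (ii) is a change of variable.

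For (iii), take $\Pi=I$. A segment of length $d$ has $\mathcal W=1+d/\sqrt{2\pi}$, and a cube of side $d$ has $\mathcal W=(1+d/\sqrt{2\pi})^\nu$. The closure of $\Omega$ contains such a segment and lies in such a cube. Integrate these bounds over the scales. $\square$

**Lemma 5.4.** There is $\eta\in(0,1)$, depending only on $\nu,M,\rho_1$, such that the balanced thresholds satisfy

$$\Gamma((\tau_{i-1},\tau_i))\le\Gamma_0,\qquad i=1,\dots,M.$$

**Proof.** Consider first one nonempty compact convex set $\Omega$ with matrix $\Pi$. Put

$$r=\frac{\psi_k^T\Pi\psi_k}{\rho_1^2-1},\qquad \Pi^+=\mathcal U_k(\Pi,r),\qquad \omega=\frac{\text{length of }\psi_k^T\Omega}{\sqrt r}.$$

Write $\mathcal W^+(\cdot)=\mathcal W(\cdot,\Pi^+)$. We have $f_{\Pi^+}\le\rho_1f_\Pi$. Also $\Omega\subset(I-g\psi_k^T)\Omega+g\,(\psi_k^T\Omega)$, so (3) and Lemma 5.3(i) apply. Hence

$$\mathcal W^+(\Omega)\le\min\{\rho_1,\,1+\omega\}\,\mathcal W(\Omega,\Pi).\tag{15}$$

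Suppose that $\omega>0$. We claim that every nonempty slice $E=\Omega\cap\{\psi_k^Tx=\tau\}$ satisfies

$$1\le\mathcal W^+(E)\le2^{\nu+4}\,\mathcal W^+(\Omega)/\omega.\tag{16}$$

Use coordinates in which $\Pi^+=I$, so that

$$\mathcal W^+(\Omega)=(2\pi)^{-\nu/2}\int e^{-\operatorname{dist}(z,\Omega)^2/2}dz.$$

Since $\psi_k^T\Pi^+\psi_k\le r$, some $x'\in\Omega$ is at distance at least $\omega/2$ from the slicing hyperplane. Fix $x\in E$. By convexity, $\Omega$ contains the translates

$$\tfrac12E+\tfrac12\big(x+s(x'-x)\big),\qquad 0\le s\le1.$$

They lie in parallel hyperplanes that fill a slab of thickness at least $\omega/4$. Integrating over these hyperplanes gives $\mathcal W^+(\Omega)\ge\omega\mathcal W^+(E/2)/(4\sqrt{2\pi})$. A change of variable gives $\mathcal W^+(E/2)\ge2^{-\nu}\mathcal W^+(E)$. This proves (16).

Next, let a hyperplane split a compact convex set into two nonempty closed parts. For any point $z$, the smaller of its distances to the parts is its distance to the whole set. The larger is at least its distance to the common slice, because the segment joining the two nearest points meets the slice. Thus the values of $\mathcal W^+$ on the two parts sum to at most its value on the whole set plus its value on the slice. This is also true if one part is empty.

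Let $\Omega_{(i)}=\Omega\cap\{\tau_{i-1}\le\psi_k^Tx\le\tau_i\}$. Applying the preceding inequality $m$ times and using (16), we get

$$\sum_{i=1}^M\max\{\mathcal W^+(\Omega_{(i)}),1\}\le(1+K_3/\omega)\,\mathcal W^+(\Omega),\qquad K_3=2^{\nu+5}M.$$

Combine this with (15) and the concavity of the logarithm. Using also $\Omega_{(i)}\subset\Omega$, we obtain

$$\frac1M\sum_{i=1}^M\log^+\mathcal W^+(\Omega_{(i)})-\log\mathcal W(\Omega,\Pi)\le\min\Big\{\omega,\;\log\frac{\rho_1}{M}+\frac{K_3}{\omega}\Big\}.\tag{17}$$

For $\omega=0$, the left side is nonpositive by (15).

Put $\alpha=\frac12\log(M/\rho_1)$ and $u_0=K_3/\alpha$. Replacing $\Pi$ by $t^2\Pi$ replaces $\omega$ by $\omega/t$. The integral of the right side of (17) against $t^{\eta-1}dt$ is therefore at most

$$\omega^\eta\Big(\frac{u_0^{1-\eta}}{1-\eta}-\frac{\alpha u_0^{-\eta}}{\eta}\Big).$$

This vanishes for $\eta=\alpha/(\alpha+u_0)$, which we now fix. Summing over all the pairs gives

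$$\sum_{i=1}^M\Gamma([\tau_{i-1},\tau_i])\le M\Gamma_0.\tag{18}$$

By monotone and dominated convergence, $\Phi$ is continuous along bounded increasing unions and along decreasing intersections of compact sets. The first property and (6) give $\Gamma((\tau_{i-1},\tau_i))\le\Gamma_0$ for $i\le m$.

If $\tau_m=\tau_M$, the last open interval is empty. Otherwise, the second property and (6) give $\Gamma([\tau_{i-1},\tau_i])\ge\Gamma_0$ for all $i\le m$. Then (18) gives $\Gamma([\tau_m,\tau_M])\le\Gamma_0$. $\square$

**Lemma 5.5.** For every $N$ and $\beta\in(0,1)$, there is $G$, depending only on $\nu,\rho,\rho_1,N,\beta$, such that $\Pi_k^1\le G^\nu R_k$ for all $k$.

**Proof.** *Step 1: The matrices $\Pi_k^j$ are comparable.*

Let $H=\max\{\rho_1^2/\beta,\lambda/(\lambda-1)\}$. We show by induction that $\Pi_k^0\le H\Pi_k^j$. Inactive updates and time updates preserve this inequality. At an active time,

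$$\mathcal S_k^{\rho_1}(\Pi_k^j)^{-1}\le H(\Pi_k^0)^{-1}+\rho_1^2\psi_k\psi_k^T/a_k\le H(\Pi_k^{0,+})^{-1}.$$

Hence $(\Pi_k^{j,+})^{-1}\le(H/\lambda+1)(\Pi_k^{0,+})^{-1}\le H(\Pi_k^{0,+})^{-1}$, as required.

It follows that $\psi_k^T\Pi_k^0\psi_k\le Ha_k$, and so $\Pi_k^{0,+}\ge\Pi_k^0/(1+H)$.

Now consider the least $s\ge1$ with $\Pi^j\le s\Pi^0$. It does not increase in inactive updates or time updates. It is multiplied by at most $\lambda(1+H)$ in an active update, and it returns to $1$ at the end of each block. Therefore, whatever $G$ is,

$$\Pi_k^j\le H_1\Pi_k^i\quad\text{for all }i,j,k,\qquad H_1=H(\lambda(1+H))^N.\tag{19}$$

*Step 2: Two eigenvalue comparisons.*

For $s>0$, the inequality $v_i\le s$ holds exactly when $sR-\Pi$ has at most $i-1$ negative eigenvalues. The same is true with $s\Pi^{-1}-R^{-1}$ in place of $sR-\Pi$. This gives two facts.

(a) Applying $\mathcal T_k$ to both $\Pi$ and $R$ does not increase $\max(v_i,1)$. Indeed, $sR-\Pi$ becomes $\mathbf A_k(sR-\Pi)\mathbf A_k^T+(s-1)\mathbf Q_k$.

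(b) If $r'\le v_ir$, replacing $(\Pi,R)$ by $(\mathcal U_k(\Pi,r'),\mathcal U_k(R,r))$ does not increase $v_i$. Indeed, $v_i\Pi^{-1}-R^{-1}$ increases by $(v_i/r'-1/r)\psi_k\psi_k^T\ge0$.

*Step 3: The invariant $V_j(\Pi_k^j,R_k)\le b_j$ for all $j$.*

The invariant holds at $k=1$. Assume it at time $k$. By (a), it suffices to prove

$$V_j(\Pi_k^{j,+},\mathcal S_k^\rho(R_k))\le b_j.$$

For inactive $j$, this is the negation of (7).

Let $j$ be active. Choose coordinates in which $R_k=I$ and $\Pi:=\Pi_k^j=\operatorname{diag}(v_1,\dots,v_\nu)$, and write $\psi=\psi_k$. Since $\mathcal S_k^\rho(R_k)\ge\rho^{-2}I$, (7) implies $V_j(\Pi,I)>\rho^{-2\nu}b_j$. By (19), $V_i(\Pi,I)\le H_1^\nu b_i$ for all $i$. Taking $i=j\pm1$ and $H_2=(\rho^2H_1)^\nu$, we get

$$\max(v_j,1)\ge G^{\nu+1-j}/H_2,\qquad v_{j+1}\le H_2G^{\nu-j},\tag{20}$$

where $v_{\nu+1}=0$. For large $G$, this gives $v_j\ge\rho_1^2$ and $v_j\ge(1+2\rho_1^2)v_{j+1}$.

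If $a_k/\beta\le v_j\psi^T\psi/(\rho^2-1)$, then by (b) the update in (7) would increase none of $v_1,\dots,v_j$. This contradicts activity. Hence

$$\psi^T\Pi\psi\ge a_k\ge\beta v_j\psi^T\psi/\rho^2.$$

Split $\psi=\psi'+\psi''$ into its first $j$ and its last $\nu-j$ coordinates. By (20),

$$\psi''^T\Pi\psi''\le\epsilon\,\psi^T\Pi\psi,\qquad \epsilon=\rho^2H_2^2/(\beta G).$$

Using $\psi\psi^T\le2\psi'\psi'^T+2\psi''\psi''^T$ in the inverse form of (3), we obtain

$$\mathcal S_k^{\rho_1}(\Pi)\ge\operatorname{diag}\Big(\frac{v_1}{1+2\rho_1^2},\dots,\frac{v_j}{1+2\rho_1^2},\frac{v_{j+1}}{1+2\rho_1^2\epsilon},\dots,\frac{v_\nu}{1+2\rho_1^2\epsilon}\Big).$$

So for $i>j$, the $i$th largest eigenvalue of $\mathcal S_k^{\rho_1}(\Pi)$ is at least $v_i/(1+2\rho_1^2\epsilon)$. Its determinant is $\rho_1^{-2}\det\Pi$. The product of its $j$ largest eigenvalues is therefore at most

$$\rho_1^{-2}(1+2\rho_1^2\epsilon)^\nu\,v_1\cdots v_j.$$

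Multiplication by $\lambda$ increases this product by a factor of at most $\lambda^\nu=\rho_1/\rho$. Taking eigenvalues relative to $\mathcal S_k^\rho(I)$ increases it by a factor of at most $\rho^2$, because the $j$th exterior power of $\mathcal S_k^\rho(I)^{-1/2}$ has norm $\rho$. The resulting $j$ eigenvalues are all at least $v_j/\rho_1^2\ge1$. Finally, the third case of (8) only makes $\Pi_k^{j,+}$ smaller. Thus

$$V_j(\Pi_k^{j,+},\mathcal S_k^\rho(R_k))\le\frac{\rho}{\rho_1}(1+2\rho_1^2\epsilon)^\nu b_j\le b_j$$

for large $G$. This proves the invariant, and its case $j=1$ is the lemma. $\square$

**Proof of Theorem 4.2.** Below, $K$ denotes constants depending only on $n,m,\gamma$, and $K_N$ denotes constants that may also depend on $N$. Until the last step, none of them depends on $\beta$ or $G$.

**Part I: The sets remain small.**

Let $Y^j=\Phi(\Omega_i^+,h_i^2\mathcal S_{k_i}^{\rho_1}(\Pi_{k_i}^j))$, where $k_i$ is the latest active time of $j$. Before its first active time, let $Y^j=0$. Put $\kappa=\lambda^{-\eta/4}<1$, and let $\Phi_0$ be the value of $\Phi(\cdot,I)$ on the Euclidean unit ball.

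For $i\ge2$, (8), (10) and (11) give

$$h_i^2\Pi_{k_i}^j\ge F_i\big(\lambda^{1/2}h_{i-1}^2\mathcal S_{k_{i-1}}^{\rho_1}(\Pi_{k_{i-1}}^j)\big)F_i^T+L^2s_i^2\Pi_{k_i}^j.$$

By Lemma 5.3, just before the observation at time $k_i$,

$$\Phi(\Omega_i,h_i^2\Pi_{k_i}^j)\le\kappa Y^j+\Phi_0.$$

This also holds for $i=1$ and for empty $\Omega_i$. If $\mathcal A$ is the set of active indices, Lemma 5.4 now gives

$$\sum_{j\in\mathcal A}Y^j_{\rm new}\le\kappa\sum_{j\in\mathcal A}Y^j+\nu\Phi_0.\tag{21}$$

When $B_k=1$, the left side is zero. The values of the inactive indices do not change.

Define $\bar Y$ by $\kappa(1-\kappa)^\nu\bar Y=\nu\Phi_0$, and put $\bar Y_i=\bar Y(1-(1-\kappa)^i)$. We claim that $\sum_{j\in\mathcal J}Y^j\le\bar Y_{|\mathcal J|}$ at all times, for every $\mathcal J\subset\{1,\dots,\nu\}$. Only sets $\mathcal J$ that meet $\mathcal A$ need to be checked. For these, (21) and induction give

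$$\begin{aligned}\sum_{j\in\mathcal J}Y^j_{\rm new}&\le\kappa\sum_{j\in\mathcal J\cup\mathcal A}Y^j+(1-\kappa)\sum_{j\in\mathcal J\setminus\mathcal A}Y^j+\nu\Phi_0\\&\le\kappa\bar Y_\nu+(1-\kappa)\bar Y_{|\mathcal J|-1}+\nu\Phi_0=\bar Y_{|\mathcal J|}.\end{aligned}$$

In particular, $Y^j\le\bar Y$, which does not depend on $N$. Let $|\cdot|_*$ be the norm associated with $\lambda\mathcal S_{k_N}^{\rho_1}(\Pi_{k_N}^j)$. Lemma 5.3(iii) shows that, at the end of every block,

$$\operatorname{diam}_*\Omega_N^+\le Kh_N.\tag{22}$$

**Part II: The error contracts over each block.**

Fix $k$, and assume that

$$\mathbb E\zeta_l^2\le a_l/\beta\quad\text{for all }l<k.\tag{23}$$

Only times up to $k$ are considered in this part. Write $e_l^j=\mathbb E|x_l-\hat x_l|^2_{\Pi_l^j}$.

By Lemma 5.2, $\mathbb E[\zeta_l|\mathcal G_{l-1}]=0$. Thus the $\zeta_l$ are uncorrelated with each other, with $x_1$ and with all the noises. Comparing (9) with (3) and using (23), we see that the remainder $\xi$ in a transport (10) ending at time $l$ satisfies

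$$\mathbb E\xi\xi^T\le\Pi_l^j,\qquad \mathbb E|\xi|^2_{\Pi_l^j}\le\nu.\tag{24}$$

The same calculation from time $1$ gives $e_l^j\le\nu$ up to and including the first active time of $j$. For index $0$, it gives

$$\mathbb E\big|x_l-\mathbb E[x_l|\mathcal F_l]\big|^2_{\Pi_l^{0,+}}\le\nu,\qquad l<k.\tag{25}$$

Consider a block of index $j$ with $k_N<k$. Define $\bar x_1=\hat x_{k_1}$ and $\bar x_i=F_i\bar x_{i-1}+o_i$. The update $\Pi\mapsto\lambda\mathcal S^{\rho_1}(\Pi)$ multiplies norms by at most $\rho_1$, and the maps $F_i$ are contractions by (10). Hence

$$|x_{k_N}-\bar x_N|_*\le\rho_1^N\sum_i|\xi_i|,\qquad |x-\bar x_N|_*\le\rho_1^NL\sum_is_i\quad(x\in\Omega_N^+).\tag{26}$$

Let $E$ be the event that $B_{k_i}=1$ or $|\xi_i|>Ls_i$ for some $i$. Outside $E$, induction gives $x_{k_i}\in\Omega_i^+$ for all $i$ almost surely, since an output equals a threshold with probability zero.

Given $\mathcal F_{k_i-1}$, the vector $\xi_i$ is an affine function of the trajectory by (10), so it is log-concave. Lemma 5.1(ii) gives

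$$\mathbb P(E|\mathcal F_{k_1-1})\le\pi_N:=N(p+K_0e^{-L/K_0}).$$

By the conditional Cauchy–Schwarz inequality and the fourth moment bound,

$$\mathbb E\big[(|\xi_1|^2+L^2s_1^2)I_E\big]\le KL^2\sqrt{\pi_N}\,e_{k_1}^j.\tag{27}$$

Let $x^*$ be the point of $\Omega_N^+$ nearest to $\bar x_N$, or $\bar x_N$ itself if this set is empty. Use (22) outside $E$ and (26) on $E$. Note that $h_N^2=L^2\sum_i\lambda^{-(N-i)/2}s_i^2$. Bounding the terms with $i\ge2$ by (24), and using (27), we get

$$\begin{aligned}\mathbb E|x_{k_N}-x^*|_*^2&\le K\,\mathbb Eh_N^2+2N\rho_1^{2N}\sum_i\mathbb E\big[(|\xi_i|^2+L^2s_i^2)I_E\big]\\&\le KL^2\big(\lambda^{-(N-1)/2}+N\rho_1^{2N}\sqrt{\pi_N}\big)e_{k_1}^j+K_N.\end{aligned}$$

Since $L=N^2$ and $p=e^{-N^2}$, the coefficient of $e_{k_1}^j$ tends to zero as $N\to\infty$. Fix $N$ so that it is at most $1/4$.

The conditional mean is optimal in every deterministic quadratic norm. By (8), the squared norm of $\Pi_{k_N}^{j,+}$ is the sum of $|\cdot|_*^2$ and the squared norm of $\Pi_{k_N}^{0,+}$. So (25) gives

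$$\mathbb E\big|x_{k_N}-\mathbb E[x_{k_N}|\mathcal F_{k_N}]\big|^2_{\Pi_{k_N}^{j,+}}\le\tfrac14e_{k_1}^j+K_N.$$

Transport this estimate by (10). For every $l>k_N$ up to and including the next active time, (24) yields

$$e_l^j\le\tfrac12e_{k_1}^j+K_N.$$

Thus the errors at the starts of blocks, and between blocks, are bounded by a constant $K_N$. Inside any block, finished or not, the argument for the first inequality in (26) gives

$$e_l^j\le N^2\rho_1^{2N}\max(e_{k_1}^j,\nu).$$

Consequently, (23) implies

$$e_k^j\le D\quad\text{for all }j,\tag{28}$$

where $D\ge1$ depends only on $n,m,\gamma$.

**Part III: Closing the induction.**

Choose $\beta=p/((1+K_1)D)$. By Lemma 5.2, and by (28) for the index attaining the minimum in $a_k$,

$$\mathbb E\zeta_k^2\le\frac{1+K_1}{p}\,\mathbb E(y_k-\hat y_k)^2\le\frac{1+K_1}{p}\,a_kD=\frac{a_k}{\beta}.$$

Condition (23) is empty for $k=1$. Hence (23) and (28) hold for all $k$.

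Now choose $G$ by Lemma 5.5. Then

$$\mathbb E(x_k-\hat x_k)(x_k-\hat x_k)^T\le D\Pi_k^1\le DG^\nu R_k\le DG^\nu\rho^2\,\mathcal S_k^\rho(R_k).$$

Conditioning on one more observation cannot increase the error covariance. Taking leading $n\times n$ blocks gives $\Sigma_k\le DG^\nu\rho^2P_k(\gamma)$. $\square$

### 5.4 Proofs of the corollaries

**Proof of Corollary 4.1.** Recursion (2) is the Kalman recursion with measurement noise variances

$$r_k=\big(\sigma_k^2+(1-\gamma)\phi_k^T\bar P_k\phi_k\big)/\gamma.\tag{29}$$

Suppose that $\phi_k^T\bar\Delta_k\phi_k\le\ell\sigma_k^2$ for all $k$ and that $\ell<\gamma/(1-\gamma)$. Put $H=(\gamma-\ell(1-\gamma))^{-1}\ge1$.

If $\bar P_k\le H\bar\Delta_k$, then $r_k\le H\sigma_k^2$. Hence $P_k\le H\Delta_k$ and $\bar P_{k+1}\le H\bar\Delta_{k+1}$. By induction,

$$P_k(\gamma)\le H\Delta_k\quad\text{for all }k.\tag{30}$$

Since $\gamma^*/(1-\gamma^*)=m(m+2)$, such a $\gamma$ can be chosen below $\gamma^*$. Apply Theorem 4.2. $\square$

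**Proof of Corollary 4.2.** Let $\gamma<\gamma'<1$ correspond to $\rho<\rho'$, and put $t=(1-\gamma)/(1-\gamma')$. Then

$$\mathcal S_k^{\rho'}(\Pi)\le\mathcal S_k^\rho(\Pi)\le t\,\mathcal S_k^{\rho'}(\Pi).\tag{31}$$

By (4), $P_k(\gamma')\le P_k(\gamma)\le t^kP_k(\gamma')$. Apply Theorems 4.1 and 4.2 with coefficients on either side of $\gamma^*$. Let $k\to\infty$, and then let these coefficients tend to $\gamma^*$. $\square$

**Proof of Corollary 4.3.** In (31), take $t=1+\delta/2$ and $\gamma'\ge\gamma^*$. By monotonicity, the hypothesis also holds for $P_k(\gamma')$. If $R_k(\gamma)\le2R_k(\gamma')$, then

$$R_{k+1}(\gamma)\le(2+\delta)\mathbf A_k\mathcal S_k^{\rho'}(R_k(\gamma'))\mathbf A_k^T+\mathbf Q_k\le2R_{k+1}(\gamma').$$

Hence $P_k(\gamma)\le3P_k(\gamma')$ for all $k$. Take $\gamma'=\gamma^*$ and use Theorem 4.2 for the upper bound. Take $\gamma=\gamma^*$ and use the second assertion of Theorem 4.1 for the lower bound. $\square$

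## 6 Examples

**Example 1 (the critical values are sharp).** Let $\theta\sim N(0,1)$ be a constant scalar, and let $\sigma_k=1$ and $\phi_k^2=\ell(1+\ell)^{k-1}$. Then

$$\Delta_k=(1+\ell)^{-k},\qquad \phi_k^2\bar\Delta_k=\ell.$$

Given the seeds, $k$ observations take at most $M^k$ values. The Gaussian rate-distortion bound therefore gives $\Sigma_k\ge M^{-2k}$ for every rule.

If $\ell>m(m+2)$, then $\Sigma_k/\Delta_k$ grows exponentially. So the level in Corollary 4.1 cannot be increased.

If $\gamma^*<\gamma<1$, choose $m(m+2)<\ell<\gamma/(1-\gamma)$. By (30), $\Sigma_k/P_k(\gamma)$ grows exponentially for every rule. So Theorem 4.2 fails above $\gamma^*$.

If $\gamma<\gamma^*$, choose $\gamma/(1-\gamma)<\ell<m(m+2)$. Corollary 4.1 gives a rule with $\Sigma_k\le K(1+\ell)^{-k}$, while $P_k(\gamma)\ge(1-\gamma)^k$. So Theorem 4.1 fails below $\gamma^*$.

For a binary sensor the critical level is $\ell=3$. The coefficient $2/\pi$ would suggest $2/(\pi-2)\approx1.75$.

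**Example 2 (the polynomial factor is needed).** Fix $\gamma\in(0,1)$ and a large integer $J$. Divide time into $J$ cycles, each of $1+\lceil\log_2(2J^3)\rceil$ steps. During cycle $i$ the parameter is $(a,u_i)$, where $a\sim N(0,1)$ and $u_i\sim N(0,J)$ are independent. The first regressor of each cycle is $(1,1)^T$, and the others are $(0,1)^T$. Let $\sigma_k=J^{-3}$. Assumptions 2.1–2.2 hold.

At the first step of each cycle, (29) gives $r_k\ge J(1-\gamma)/\gamma$. Even if all the $u_i$ were revealed, measurements with these noise variances would leave $a$ with variance at least $1-\gamma$. Hence $[P_k(\gamma)]_{11}\ge1-\gamma$ throughout the $J$ cycles.

Now use the threshold $0$ at the first step of each cycle, and bisect $[-J,J]$ in the remaining steps to estimate $u_i$. Outside an event of probability $O(Je^{-J/2})$, we have $|a|\le\sqrt J$, all $|u_i|\le J$ and all $|d_k|\le J^{-2}$. In that case $|\hat u_i-u_i|\le2J^{-2}$.

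Let $\hat a$ be the maximum of $-\sqrt J$ and of those $-\hat u_i$ whose cycle began with a positive output. Outside the exceptional event,

- $\hat a\le a+3J^{-2}$;
- $\hat a\ge a-t-2J^{-2}$ whenever some $-u_i$ lies in $[a-t,a-J^{-2})$.

Given $|a|\le\sqrt J$ and $J^{-2}\le t\le2\sqrt J$, the probability that no $-u_i$ lies in this interval is at most $\exp(-c\sqrt J(t-J^{-2}))$. Therefore $\mathbb E(\hat a-a)^2=O(1/J)$. At the final time $k\asymp J\log J$,

$$[\Sigma_k]_{11}=O\Big(\frac{\log k}{k}\Big)\,[P_k(\gamma)]_{11}.$$

So the first assertion of Theorem 4.1 cannot hold with any $b<1$.

## 7 Concluding remarks

For linear Gaussian systems with known deterministic coefficients, the accuracy obtainable from $m$ designable thresholds is governed by the Riccati recursion with coefficient $1-(m+1)^{-2}$. Every smaller coefficient is attained up to a constant that depends only on the dimension, $m$ and that coefficient. Every larger coefficient gives a lower bound up to a polynomial factor.

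Several questions remain open. It is not known whether Theorem 4.2 holds at $\gamma=\gamma^*$ without the hypothesis of Corollary 4.3. The constant in that theorem is large and depends on the dimension, and the best coefficient that allows a dimension-free constant is unknown. The algorithms need exact posterior moments, so a recursive implementation of fixed dimension would be valuable. Finally, the results do not cover regressors that depend on past outputs.
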